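# The optimal rate of proximal Newton methods with convex subproblems for nonconvex and nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $\psi(Ax-b)+g(x)$, where $\psi$ is twice continuously differentiable and $g$ is convex. For general $g$, proximal Newton methods with convex subproblems are known to converge superlinearly only when the Hessian is positive semidefinite at the limit. We determine what can be achieved for every other Hessian. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $-\nabla^2\psi$, let $\sigma\le\lambda_1$ be the modulus of quadratic growth, and put $\iota:=\#\{i:\lambda_i\ge\sigma i^2\}$. For variationally convex problems with surjective $A$, we prove that $\Theta(\iota)$ convex subproblems per digit of accuracy are necessary and sufficient. For $0<\lambda_1<\sigma$, the same holds with $\iota:=1/\log_2(1+\sigma/\lambda_1)$. The lower bound applies in every fixed dimension to randomized methods with arbitrary convex models, so one negative eigenvalue excludes any general superlinear guarantee. The upper bound is attained by a method whose cutting-plane and acceleration costs add rather than multiply. As a by-product, we obtain the optimal asymptotic rate of first-order methods for strongly convex functions with a prescribed smoothness matrix.

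## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ be given. This paper concerns the composite problem
$$
\min_{x\in\mathbb R^n}F(x):=\psi(Ax-b)+g(x) \tag{1}
$$
under the following standing assumption.

**Assumption 1.**

- **(i)** $\psi:\mathbb R^m\to\mathbb R$ is twice continuously differentiable.
- **(ii)** $g:\mathbb R^n\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc) and convex, and $g+\|A\cdot\|^2$ has bounded level sets.

Penalized robust regression and image restoration under heavy-tailed noise are typical instances. Their losses are concave at large residuals, so a single outlier gives $\nabla^2\psi$ a negative eigenvalue at the solution.

### 1.1 Related works

A proximal Newton method repeatedly minimizes the sum of $g$ and a convex quadratic model of the smooth term. For convex problems, Lee et al. [15] proved superlinear convergence under strong convexity. Yue et al. [27] and Mordukhovich et al. [20] replaced strong convexity by error bounds.

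Liu, Pan, Wu and Yang [18] carried this theory to nonconvex $\psi$. Their method, IRPNM, keeps the subproblem convex by adding a multiple of $[-\lambda_{\min}(\nabla^2\psi)]_+A^\top A$ to the Hessian. The error bound behind their superlinear rate [18, Theorem 4.3] forces $\nabla^2\psi\succeq0$ at the limit. Their result for other limits [18, Theorem 4.4] assumes an error bound of order greater than one. Since the KKT residual is Lipschitz continuous, such a bound holds only if all nearby points are stationary (see also [14]). In their image restoration experiments, where semidefiniteness fails, they observe no superlinear convergence.

The later results of vom Dahl and Kanzow [26] and Lee and Wright [14] also require semidefiniteness. The requirement can be avoided by accepting nonconvex subproblems [17], or by using second-order structure of $g$, such as semismoothness of its proximal mapping [12, 28].

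Two classical tools from convex optimization are relevant here. Acceleration [10, 22] needs $O(\sqrt\kappa)$ steps per digit for condition number $\kappa$. The center of gravity method [16, 23] needs $O(k)$ steps per digit in dimension $k$. Suppose that $k$ directions are badly conditioned and the others have condition number $\kappa$. Nesting the two methods then costs $k\sqrt\kappa$ up to logarithms [9], whereas conjugate gradients pay only the sum on quadratics [2]. Bubeck and Lee [5] studied another way of combining the two families. In fixed dimension $n$, the lower bound of Nemirovski and Yudin [21, Chapter 7] matches $\min\{n,\sqrt\kappa\}$ up to a logarithmic factor.

Two questions remain. Is semidefiniteness needed by every method with convex subproblems, or only by the convexifications tried so far? If it is needed, what is the best rate without it? This work answers both.

### 1.2 Main contributions

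Let $\lambda_1\ge\cdots\ge\lambda_m$ be the eigenvalues of $-\nabla^2\psi$ at a starting point near the solution set, with $\lambda_1>0$. Let $\sigma$ be the modulus of quadratic growth in the variable $Ax-b$. Define the *negative curvature index*
$$
\iota:=\begin{cases}\#\{i:\lambda_i\ge\sigma i^2\}&\text{if }\lambda_1\ge\sigma,\\ 1/\log_2(1+\sigma/\lambda_1)&\text{if }0<\lambda_1<\sigma.\end{cases} \tag{2}
$$
We show that the best R-linear factor per convex subproblem is $2^{-\Theta(1/\iota)}$, with absolute constants.

For the lower bound (Theorem 5.1), a method may add any convex function to $g$, minimize the sum exactly, read all local information about $g$ at the minimizer, and randomize. For every $\psi$ as above and every $A$ of full row rank, some convex $g$ keeps its factor above $2^{-C/\iota}$, even though $F$ is strongly convex. Hence the semidefiniteness in [14, 18, 26] cannot be removed from a theory that covers all convex $g$.

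For the upper bound (Theorems 4.1 and 4.2), convex quadratic models built from one Hessian evaluation give a factor at most $2^{-c/\iota}$. We assume variational convexity and quadratic growth, so solutions need not be isolated and $F$ need not be locally convex. When $\lambda_1\ge\sigma$, IRPNM can need order $\lambda_1/\sigma$ subproblems per digit. The index $\iota$ is at most $\sqrt{\lambda_1/\sigma}$ and at most the number of negative eigenvalues, and it can be much smaller than both.

The two bounds also determine the asymptotic complexity of first-order methods for functions with $\sigma I\preceq\nabla^2\phi\preceq L$, for every matrix $L\succeq3\sigma I$ (Theorem 6.1). This extends the additive cost of outlying eigenvalues beyond quadratics and closes the logarithmic gap mentioned above.

Our results count subproblems, not arithmetic operations. The constants are large and have not been optimized, and we make no claim about practical performance.

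### 1.3 Notation

The Euclidean and spectral norms are both written $\|\cdot\|$, and $\|v\|_W^2:=\langle v,Wv\rangle$. The set $\mathbb B(u,\delta)$ is a closed ball, $\mathbb I_C$ is the indicator function of $C$, and $\operatorname{vol}$ is Lebesgue measure. A symmetric matrix has the spectral splitting $H=H_+-H_-$ with $H_\pm\succeq0$. The conjugate of $h$ is $h^*$.

## 2 Preliminaries

### 2.1 The reduced problem

Define
$$
\widehat g(u):=\inf\{g(x):Ax-b=u\},\qquad \Phi:=\psi+\widehat g,\qquad \partial\Phi:=\nabla\psi+\partial\widehat g .
$$
By Assumption 1 (ii), the infimum is attained whenever it is less than $\infty$, and $\widehat g$ is proper, lsc and convex. Problem (1) is equivalent to minimizing $\Phi$.

Fix a starting point $\bar u\in\mathbb R^m$ and a number $\sigma>0$. Put $H:=\nabla^2\psi(\bar u)$, and use orthonormal coordinates in which $-H=\operatorname{Diag}(\lambda_1,\dots,\lambda_m)$ with $\lambda_1\ge\cdots\ge\lambda_m$. We assume $\lambda_1>0$ and set
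$$
\beta:=\min\{\sigma,\lambda_1\},\qquad Q:=2+\lambda_1/\beta\ge3,\qquad \mathcal B:=\mathbb B(\bar u,\delta).
$$
The next assumption holds once $\delta$, and then $\varepsilon$, are small enough. It is in force from now on.

**Assumption 2.** $\|\nabla^2\psi(u)-H\|\le\beta/4$ on $\mathcal B$, and $0<40(1+\sigma)Q^4\varepsilon\le\delta$.

**Definition 2.1.** The class $\mathcal G$ consists of the functions $g$ that satisfy Assumption 1 (ii) and the following conditions.

- **(i)** The set $\mathcal U^*:=\{u\in\mathcal B:0\in\partial\Phi(u)\}$ meets $\mathbb B(\bar u,\varepsilon)$.
- **(ii)** $\Phi(v)\ge\Phi(u)+\langle\xi,v-u\rangle$ whenever $u,v\in\mathcal B$, $\xi\in\partial\Phi(u)$ and $\|\xi\|\le\delta$.
- **(iii)** $\Phi(u)\ge\Phi_*+\frac\sigma2\operatorname{dist}(u,\mathcal U^*)^2$ on $\mathbb B(\bar u,\delta/3)$, where $\Phi_*:=\min_{\mathcal B}\Phi$.

The set $\mathcal U^*$ is compact, and $\Phi=\Phi_*$ on it by (ii). Condition (ii) is a form of Rockafellar's variational convexity [24]. It involves only small subgradients. Conditions (ii) and (iii) hold, for suitable $\sigma$ and $\delta$, near any tilt-stable local minimizer of $\Phi$ [6]. For convex $\Phi$, condition (iii) is equivalent, up to constants, to the usual error bound [7].

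### 2.2 Methods with convex subproblems

**Definition 2.2.** A *method with convex subproblems* knows $\psi,A,b,\bar u,\sigma,\delta$ and $\varepsilon$. At step $t=1,2,\dots$ it does the following.

1. It chooses a proper lsc convex function $h_t$ on $\mathbb R^n$.
2. It receives a minimizer of $h_t+g$ and the germ of $g$ at that point, or learns that there is no minimizer with finite value.
3. It announces an estimate $\widehat x^t$.

Its choices are measurable functions of earlier answers and a random seed. Its error is $e_t:=\operatorname{dist}(A\widehat x^t-b,\mathcal U^*)$.

This covers proximal gradient, quasi-Newton and Newton steps with any positive semidefinite matrix, as well as Bregman steps and convex higher-order models. Choosing $h_t=\mathbb I_{\{x\}}$ evaluates $g$ and all its generalized derivatives at $x$.

### 2.3 Two inequalities for measures

Call $c$ a *center* of a finite measure if every closed half-space containing $c$ carries at least one third of its mass.

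**Lemma 2.1** (Grünbaum's inequality; see [19, Lemma 5.12]). *Every closed half-space containing the mean of a log-concave probability density has probability at least $1/e$. In particular, the mean is a center.*

**Lemma 2.2.** *Let $\gamma$ be the Gaussian measure with mean $0$ and covariance $\varsigma^2I$. For arbitrary vectors $p_1,\dots,p_J$, let $C:=\{y:|\langle p_i,y\rangle|\le2\varsigma\|p_i\|\text{ for all }i\}$. Then, for every $v$,*
$$
\gamma(v+C)\ge0.95^J\exp\big(-\|v\|^2/(2\varsigma^2)\big).
$$

**Proof.** By Šidák's inequality [25], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\gamma(C)\ge0.95^J$. Since $C=-C$,
$$
\gamma(v+C)=e^{-\|v\|^2/(2\varsigma^2)}\int_C\cosh(\langle v,y\rangle/\varsigma^2)\,d\gamma(y),
$$
and $\cosh\ge1$. $\Box$

## 3 A proximal Newton method with Gaussian cutting planes

Put $k:=\lceil\iota\rceil$ and $N:=k+1$. The indices counted in (2) form an initial segment, so
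$$
\lambda_i<\sigma N^2\quad\text{for all }i>k. \tag{3}
$$
Write $u=(u^{\rm I},u^{\rm II})\in\mathbb R^k\times\mathbb R^{m-k}$, and let $S^{\rm I}$ denote the projection of a set $S$ onto the first factor.

Let $W:=H_++\beta I$. For $w,a\in\mathbb R^m$ and $\mu\in[0,\sigma/4]$, we use the convex subproblem
$$
\min_{x}\ \langle\nabla\psi(w),Ax-b-w\rangle+\tfrac12\|Ax-b-w\|_W^2+\tfrac\mu2\|Ax-b-a\|^2+g(x). \tag{4}
$$
It has a solution. All solutions $x$ have the same residual $u=Ax-b$ and satisfy $F(x)=\Phi(u)$. We call $u$ the *output* of (4), and attach to it the vectors
$$
\zeta:=\nabla\psi(u)-\nabla\psi(w)+W(w-u),\qquad \xi:=\zeta-\mu(u-a). \tag{5}
$$

For any function $\Gamma$, write $\Gamma_a:=\Gamma+\frac\mu2\|\cdot-a\|^2$. The method maintains a piecewise affine lower model $\Gamma$ of $\Phi$ and a current point $\widehat u$ with value $U=\Phi_a(\widehat u)$. To *cut with* a vector $\zeta$ at a point $c$ means to replace a polyhedron $P$ by $P\cap\{v:\langle\zeta,v-c\rangle\le0\}$.

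**Algorithm 1** (Proximal Newton method with Gaussian cutting planes)

**Initialization:** Set $\mu:=\sigma/4$, $\Delta_j:=2^{-j}\sigma Q^4\varepsilon^2$, $R_j:=4\sqrt{\Delta_j/\sigma}$ and $\Gamma:\equiv-\infty$. Let $a^0$ be the output of (4) for $w=a=\bar u$.

**For** $j=0,1,2,\dots$ (phase $j$) **do**

1. Set $a:=a^j$, $\widehat u:=a$, $U:=\Phi(a)$ and $\Gamma\leftarrow\max\{\Gamma,U-\Delta_j\}$.
2. (Start an epoch.) Set $\mathcal L:=\{v:\Gamma_a(v)\le U+\Delta_j\}$ and $P:=\mathbb R^m$. Let $\pi$ be the product of Lebesgue measure on $\mathcal L^{\rm I}$ and the Gaussian measure with mean $a^{\rm II}$ and covariance $\varsigma^2I$, where $\varsigma^2:=\Delta_j/(32\sigma N)$.
3. Until $750N$ cuts have been made in this epoch, take a center $c$ of $\pi|_P$ and do the following.
   - **(3a)** If $\|c^{\rm II}-a^{\rm II}\|>2R_j$, cut with $(0,c^{\rm II}-a^{\rm II})$.
   - **(3b)** Otherwise solve (4) with $w:=\widehat u+(c-\widehat u)/N$, and set $\Gamma\leftarrow\max\{\Gamma,\Phi(u)+\langle\xi,\cdot-u\rangle\}$. If $\Phi_a(u)\le U-\Delta_j/(16N)$, set $\widehat u:=u$ and $U:=\Phi_a(u)$. If not, cut with $\zeta$.
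4. If $U-\min\Gamma_a>\Delta_j/4$, return to step 2. Otherwise set $a^{j+1}:=\widehat u$.

**end (for)**

**Remark 3.1.** **(a)** For separable $\psi$, the matrix $A^\top H_+A$ is the clipped Hessian suggested at the end of [18, Section 4]. The gain in rate comes from the choice of the points $w$.

**(b)** The extrapolation in step (3b) comes from accelerated and bundle-level methods [13, 22]. Cutting a Gaussian measure at its mean has been used for classification with a margin [8]. The link between the two is that a failed descent step gives a cut with a margin in the last $m-k$ coordinates.

**(c)** Finding a center involves neither $g$ nor $A$. The measure $\pi|_P$ factors into a Gaussian and a log-concave measure in dimension $O(N)$. The mean of such a measure can be approximated by sampling [3]. If $k=m$, the Gaussian factor is absent.

We first describe the information supplied by one subproblem.

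**Lemma 3.1.** *Let $g\in\mathcal G$, $u^*\in\mathcal U^*$ and $w,a\in\mathbb B(u^*,\rho)$, where $\mathbb B(u^*,Q\rho)\subset\mathcal B$ and $2\sigma Q^2\rho\le\delta$. Then the following assertions hold.*

- **(i)** *$\|u-u^*\|\le Q\rho$ and $\|\xi\|\le2\sigma Q^2\rho$.*
- **(ii)** *$\Phi(v)\ge\Phi(u)+\langle\xi,v-u\rangle$ for all $v\in\mathcal B$.*
- **(iii)** *$\zeta=M(w-u)$ for a symmetric $M$ with $0\prec M\preceq H_-+\frac54\beta I$, and*
$$
\langle\zeta,w-u\rangle\ge\|\zeta^{\rm II}\|^2/(2\sigma N^2).
$$

**Proof.** The optimality condition of (4) reads
$$
u=(W+\mu I+\partial\widehat g)^{-1}\big(Ww-\nabla\psi(w)+\mu a\big).
$$
It gives $\xi\in\partial\Phi(u)$, and it is satisfied by $u=w=a=u^*$. The inverse is Lipschitz with modulus $1/(\beta+\mu)$, while $\|W-\nabla^2\psi\|\le Q\beta$ on $\mathcal B$. Hence $\|u-u^*\|\le Q\rho$, and $u\in\mathcal B$.

Put $M:=W-\int_0^1\nabla^2\psi(u+\tau(w-u))\,d\tau$. Then $\zeta=M(w-u)$ and $\|M-H_--\beta I\|\le\beta/4$. Therefore
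$$
\|\xi\|\le(Q\beta+\mu)(1+Q)\rho\le2\sigma Q^2\rho,
$$
and Definition 2.1 (ii) yields part (ii). Finally,
$$
\langle\zeta,w-u\rangle=\langle\zeta,M^{-1}\zeta\rangle\ge\langle\zeta,(H_-+\tfrac54\beta I)^{-1}\zeta\rangle .
$$
Part (iii) follows from (3) and $N\ge2$. $\Box$

The next proposition shows that the algorithm is well defined.

**Proposition 3.1.** *Let $g\in\mathcal G$. Lemma 3.1 applies to every subproblem of Algorithm 1. After step 1 of phase $j$, the following assertions hold throughout the phase.*

- **(i)** *$\Phi(a^j)-\Phi_*\le\Delta_j$. Moreover, $\Gamma\le\Phi$ on $\mathcal B$, and $\Gamma$ is Lipschitz with modulus $10\sigma Q^2R_0$.*
- **(ii)** *$\Gamma_a(\widehat u)\le U$, $\|\widehat u-a\|\le R_{j+1}$ and $\mathcal L\subset\mathbb B(a,R_j)$.*
- **(iii)** *Each epoch solves at most $766N$ subproblems.*

**Proof.** Fix $u^*\in\mathcal U^*\cap\mathbb B(\bar u,\varepsilon)$, and note that $R_0=4Q^2\varepsilon$. Lemma 3.1 with $\rho=\varepsilon$ gives
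$$
\|a^0-u^*\|\le R_0/12,\qquad \Phi(a^0)-\Phi_*\le2\sigma Q^3\varepsilon^2\le\Delta_0 .
$$
By Assumption 2, the lemma also applies with $\rho=5R_0$. We prove (i), (ii) and the inclusions $w,a\in\mathbb B(u^*,5R_0)$ together, by induction along the run.

Each affine piece added so far minorizes $\Phi$ on $\mathcal B$ and has slope at most $10\sigma Q^2R_0$, by Lemma 3.1. Each constant added in step 1 is at most $\Phi_*$. This proves the claims about $\Gamma$ and gives $\Gamma_a(\widehat u)\le U$. Since $\Gamma\ge\Phi(a)-\Delta_j\ge U-\Delta_j$, we have
$$
\tfrac\mu2\|\widehat u-a\|^2\le\Delta_j,\qquad \tfrac\mu2\|v-a\|^2\le2\Delta_j\quad(v\in\mathcal L).
$$
This is (ii).

The set $\mathcal L$ is a convex body with $\widehat u$ in its interior at the start of the epoch, and a cut retains at least one third of the mass. Thus a center exists by Lemma 2.1, and it satisfies $c^{\rm I}\in\mathcal L^{\rm I}$. In step (3b) we therefore have $\|w-a\|\le\sqrt5R_j$. Also $\|a^j-a^0\|\le\sum_{i\ge1}R_i\le2.42R_0$. Consequently $w,a\in\mathbb B(u^*,5R_0)$ and $a\in\mathbb B(\bar u,\delta/3)$.

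When the phase ends, evaluate $\Gamma_a$ at a point of $\mathcal U^*$ nearest to $a$. Quadratic growth gives $\min\Gamma_a\le\Phi_*+\Delta_j/4$. Hence $\Phi(a^{j+1})\le U\le\Phi_*+\Delta_{j+1}$, which completes the induction.

During a phase, $U$ stays in $[\Phi_*,\Phi_*+\Delta_j]$, so it is decreased at most $16N$ times. Every other subproblem produces a cut. This proves (iii). $\Box$

## 4 Convergence analysis

### 4.1 Convergence analysis of Algorithm 1

Call an epoch *final* if it ends its phase. We measure progress by the $k$-dimensional volume of $\mathcal L^{\rm I}$.

**Lemma 4.1.** *Let $g\in\mathcal G$, and let $\mathcal L$ and $\mathcal L_+$ be the sets formed at the start of two consecutive epochs.*

- **(i)** *If the first epoch is not final, then $\operatorname{vol}\mathcal L_+^{\rm I}\le2^{-k}\operatorname{vol}\mathcal L^{\rm I}$.*
- **(ii)** *If it is final, then $\operatorname{vol}\mathcal L_+^{\rm I}\le8^{k}\operatorname{vol}\mathcal L^{\rm I}$.*

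**Proof.** Write $\Delta=\Delta_j$ and $R=R_j$ for the phase of the first epoch.

**(i)** Let $\Gamma'$ and $U'$ be the model and value at the end of the epoch, and put
$$
S:=\{v:\Gamma'_a(v)\le U'-\Delta/8\}\subset\mathcal L .
$$
The minimizer $v'$ of $\Gamma'_a$ satisfies $\Gamma_a'(v')<U'-\Delta/4$. By convexity, $\frac9{10}v'+\frac1{10}\mathcal L_+\subset S$. Thus $S$ is nonempty, and it suffices to show that $\operatorname{vol}S^{\rm I}\le20^{-k}\operatorname{vol}\mathcal L^{\rm I}$.

We claim that every cut of the epoch, with vector $\zeta$ and center $c$, satisfies
$$
\zeta\ne0\quad\text{and}\quad\langle\zeta,c-v\rangle\ge2\varsigma\|\zeta^{\rm II}\|\quad\text{for all }v\in S. \tag{6}
$$
For step (3a), this follows from $S\subset\mathbb B(a,R)$ and $R\ge2\varsigma$.

For step (3b), let $\widehat u$ and $U$ have their values at that moment, and put $\ell(v):=\Phi_a(u)+\langle\zeta,v-u\rangle$. By (5), $\ell$ minorizes the updated function $\Gamma_a$. Hence $\ell(\widehat u)\le U$, and $\ell\le U-\Delta/8$ on $S$. Since the descent test failed, Lemma 3.1 (iii) gives
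$$
\ell(c)=N\ell(w)-(N-1)\ell(\widehat u)\ge U-\frac\Delta{16}+\frac{\|\zeta^{\rm II}\|^2}{2\sigma N}.
$$
So for $v\in S$,
$$
\langle\zeta,c-v\rangle\ge\frac{\Delta}{16}+\frac{\|\zeta^{\rm II}\|^2}{2\sigma N}\ge2\varsigma\|\zeta^{\rm II}\| .
$$
The middle expression is positive, and (6) follows.

Let $P$ be the polyhedron after all $J=750N$ cuts. Each cut removes at least one third of the mass, so
$$
\pi(P)\le(2/3)^J\operatorname{vol}\mathcal L^{\rm I}.
$$
Let $C$ be the set in Lemma 2.2 formed from the $J$ vectors $\zeta^{\rm II}$. By (6), $P$ contains $\{v^{\rm I}\}\times(v^{\rm II}+C)$ for every $v\in S$. Since $\|v^{\rm II}-a^{\rm II}\|\le R$ and $R^2/(2\varsigma^2)=256N$, Lemma 2.2 and Fubini's theorem give
$$
\pi(P)\ge0.95^Je^{-256N}\operatorname{vol}S^{\rm I}.
$$
As $750\ln1.425>265$, we obtain $\operatorname{vol}S^{\rm I}\le e^{-9N}\operatorname{vol}\mathcal L^{\rm I}\le20^{-k}\operatorname{vol}\mathcal L^{\rm I}$.

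**(ii)** Let $\Gamma,U,\widehat u$ have their values at the start of the first epoch, and take $v\in\mathcal L_+$. The model only increases, so
$$
\Gamma(v)\le\Phi(a^{j+1})+\Delta/2\le U+\Delta/2 .
$$
Proposition 3.1 (ii) gives $\|v-a^j\|\le2R_{j+1}$, that is, $\frac\mu2\|v-a^j\|^2\le4\Delta$. Hence $\Gamma_{a^j}(v)\le U+8\Delta$. Since $\Gamma_{a^j}(\widehat u)\le U$, convexity yields $\frac78\widehat u+\frac18\mathcal L_+\subset\mathcal L$. $\Box$

We can now bound the total number of subproblems. Let $x^j$ be the subproblem solution that produced $a^j$.

**Theorem 4.1.** *Let $g\in\mathcal G$. Algorithm 1 obtains $x^j$ after at most*
$$
1+766\,(\lceil\iota\rceil+1)\big(5j+\log_2(176Q^2)\big)
$$
*subproblems. Moreover, there is a point $u^\infty\in\mathcal U^*$ such that, for all $j$,*
$$
F(x^j)-\Phi_*\le2^{-j}\sigma Q^4\varepsilon^2,\qquad \|Ax^j-b-u^\infty\|\le12\,Q^2\varepsilon\,2^{-j/2}.
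$$

**Proof.** Consider the start of an epoch in phase $j$, after $E$ nonfinal epochs in total. By Lemma 4.1, $\operatorname{vol}\mathcal L^{\rm I}$ is at most the volume of a $k$-dimensional ball of radius $2^{3j-E}R_0$.

On $\mathbb B(a,2R_0)$, the function $\Gamma_a$ is Lipschitz with modulus $11\sigma Q^2R_0$. Since $\Gamma_a(\widehat u)\le U$, the set $\mathcal L$ contains the ball around $\widehat u$ of radius
$$
\frac{\Delta_j}{11\sigma Q^2R_0}=\frac{2^{-j}R_0}{176Q^2}.
$$
Comparing the radii gives $E\le4j+\log_2(176Q^2)$. Thus every phase ends, and Proposition 3.1 (iii) yields the count.

The bound on the objective is Proposition 3.1 (i). Since $\|a^{j+1}-a^j\|\le R_{j+1}$, the points $a^j$ converge to some $u^\infty$ with $\|a^j-u^\infty\|\le3R_j$. Quadratic growth gives $u^\infty\in\mathcal U^*$. $\Box$

### 4.2 The upper bound for all $\lambda_1>0$

When the negative curvature is small, a single subproblem gains many digits and no cuts are needed.

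**Theorem 4.2.** *There are an absolute constant $c>0$ and a deterministic method, using only subproblems of the form (4), such that for every $g\in\mathcal G$,*
$$
\limsup_{t\to\infty}e_t^{1/t}\le2^{-c/\iota}.
$$

**Proof.** If $\lambda_1>\sigma/2$, then $\lceil\iota\rceil+1\le4\iota$. Run Algorithm 1, announce the latest $x^j$, and apply Theorem 4.1.

Now let $\lambda_1\le\sigma/2$, so that $\beta=\lambda_1$ and $Q=3$. Start from $w=\bar u$, and repeatedly replace $w$ by the output $u$ of (4) with $\mu=0$ and $a=w$. Put $\rho:=\operatorname{dist}(w,\mathcal U^*)$, and let $u^*$ be a nearest point. As long as $\rho\le\varepsilon$ and $\|w-\bar u\|\le16\varepsilon$, Lemma 3.1 applies and gives
$$
\frac\sigma2\operatorname{dist}(u,\mathcal U^*)^2\le\Phi(u)-\Phi_*\le\langle M(w-u),u-u^*\rangle\le\frac14\|w-u^*\|_M^2\le\frac{9\lambda_1}{16}\rho^2 .
$$
In particular, the distance contracts by the factor $3/4$. Since $\|u-w\|\le4\rho$, the path has length at most $16\varepsilon$, and both conditions persist.

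For $\tau=\sigma/\lambda_1\ge2$, we have $9/(8\tau)\le(1+\tau)^{-1/2}$. Each step therefore multiplies the distance by at most $(1+\tau)^{-1/4}=2^{-1/(4\iota)}$. $\Box$

## 5 A lower bound for all methods with convex subproblems

We first study a simpler oracle. Let $\varphi:\mathbb R^d\to\mathbb R$ be an unknown convex function. A *$\kappa$-query* is a proper lsc $\kappa$-strongly convex function $\Theta$. Its *answer* is the minimizer of $\Theta+\varphi$, together with the germ of $\varphi$ there.

Let $z$ and $z'$ answer the same query for $\varphi$ and $\varphi'$. Adding the two strong convexity inequalities gives
$$
\kappa\|z-z'\|^2\le(\varphi-\varphi')(z')-(\varphi-\varphi')(z).
$$
Hence
$$
\|z-z'\|\le\operatorname{Lip}(\varphi-\varphi')/\kappa . \tag{7}
$$

The construction below combines nested cubes, as in [4, 21], with shifted maxima, as in [11]. Locality of proximal oracles is also used in [1]. We randomize the shifts and let the slopes decrease with the cubes, so that the same coordinates can be reused at every scale.

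### 5.1 A family of hard functions

Fix $\theta\in(0,1/64]$ and put $r_s:=\theta^s$. For $s=0,1,\dots$, let $v^s\in[-1,1]^d$ and $o^s\in[0,1/8]^d$. Set $c^0:=0$ and $c^{s+1}:=c^s+r_sv^s$, and define
$$
E_s(z):=\tfrac12\|z-c^s\|^2-\tfrac12\|c^{s+1}-c^s\|^2-\tfrac18dr_s^2+2dr_s\max_{i\le d}\big(|z_i-c_i^{s+1}|-r_so_i^s\big).
$$
Finally, put
$$
\varphi_s:=\max_{j\le s}E_j,\qquad\varphi:=\sup_jE_j,\qquad C_s:=\{z:\|z-c^{s+1}\|_\infty\le r_s/2\}.
$$

**Lemma 5.1.** *The following assertions hold.*

- **(i)** *$C_{s+1}\subset\operatorname{int}C_s$, and $\varphi=\varphi_{s+1}=\varphi_s$ outside $C_s$.*
- **(ii)** *$\varphi$ is finite and $1$-strongly convex. Its minimizer is $z^*:=\lim c^s$, with $\|z^*\|\le2\sqrt d$. Every $z\notin C_s$ satisfies $\|z-z^*\|\ge r_s/4$.*
- **(iii)** *$\varphi$ is $4dr_s$-Lipschitz on $C_s$, and $\varphi_{s+1}-\varphi_s$ is $8dr_s$-Lipschitz on $\mathbb R^d$.*

**Proof.** Write $\tau:=\|z-c^{s+1}\|_\infty/r_s$ and $p:=\frac12\|z-c^{s+1}\|^2\le\frac12dr_s^2\tau^2$. Expanding the square gives
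$$
p+dr_s^2(\tau-\tfrac38)\le E_s(z)\le p+dr_s^2(3\tau-\tfrac18),\qquad E_{s+1}(z)\le p+2\theta(\tau+\theta)dr_s^2. \tag{8}
$$

**(i)** On $C_{s+1}$ we have $\tau\le3\theta/2$, which proves the inclusion. Outside $C_s$ we have $\tau>1/2$, so (8) gives $E_s>E_{s+1}$. As the cubes are nested, $E_s>E_{s+1}>E_{s+2}>\cdots$ there.

**(ii)** On $C_{s+1}$, (8) gives
$$
E_s\le-\tfrac1{20}dr_s^2<-\tfrac38dr_{s+1}^2\le E_{s+1}. \tag{9}
$$
Each $E_s$ is $1$-strongly convex, and $E_s(z)\to\frac12\|z-z^*\|^2$. So $\varphi$ is finite, $1$-strongly convex and nonnegative. The point $z^*$ lies in every cube, so $\varphi(z^*)=0$ by (9). The two distance bounds follow from $\sum_sr_s\le2$ and $z^*\in C_{s+1}$.

**(iii)** By (9), $E_0<\cdots<E_s$ on $C_s$. For $j\ge s$ and $z\in C_s$, we have $\|z-c^j\|_\infty\le\frac32r_s$. Hence $E_j$ is $4dr_s$-Lipschitz on $C_s$, and so are $\varphi$, $\varphi_s$ and $\varphi_{s+1}$. The continuous function $\varphi_{s+1}-\varphi_s$ vanishes outside the convex set $C_s$, which proves the last claim. $\Box$

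### 5.2 The time spent at each scale

Let the pairs $(v^s,o^s)$ be independent and random. Consider a method that makes $\kappa$-queries to $\varphi$, with answers $z^1,z^2,\dots$. Let $\mathcal F_s$ be generated by its seed and the pairs with indices $0,\dots,s$. Put
$$
T_s:=\inf\{t:z^t\in C_s\},
$$
which is nondecreasing in $s$.

Suppose that a query has its answer outside $C_s$ for one of $\varphi$ and $\varphi_s$. The two functions agree near that point. By convexity, it is then the answer for both. So the runs on $\varphi$ and $\varphi_s$ coincide until they enter $C_s$, which they do at the same step. In particular, $T_s$ and the queries up to and including step $T_s$ are determined by $\mathcal F_s$.

We prove, in two settings, that
$$
\mathbb P\big(T_{s+3}\ge T_s+n_0\mid\mathcal F_s\big)\ge\tfrac14\quad\text{for all }s. \tag{10}
$$
The event holds trivially if $T_s=\infty$, so the proofs assume $T_s<\infty$.

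**Lemma 5.2.** *Let $d=1$ and $\theta=\min\{1,\kappa\}/64$. Let $v^s$ be uniform on $[-1,1]$ and $o^s=0$. Then (10) holds with $n_0=1$.*

**Proof.** Let $w$ be the minimizer of the query $\Theta$ made at step $T_s$. It is determined by $\mathcal F_s$. Suppose that the answer $z$ lies in $C_{s+3}\subset\operatorname{int}C_{s+2}$. By Lemma 5.1 (iii), $\Theta$ has a subgradient at $z$ of modulus at most $4r_{s+2}$. Thus $|z-w|\le4r_{s+2}/\kappa$, and
$$
|w-c^{s+2}|\le(\tfrac32+\tfrac4\kappa)r_{s+2}.
$$
Given $\mathcal F_s$, the point $c^{s+2}$ is uniform on an interval of length $2r_{s+1}$. The last inequality therefore has probability at most $(\frac32+\frac4\kappa)\theta<\frac34$. $\Box$

**Lemma 5.3.** *Let $d=32n_0$ for an integer $n_0\ge1$, let $\kappa\ge2^{14}d^2$, and let $\theta=1/64$. Let the labels $(v_i^s,o_i^s)$ be independent and uniform on the $2d$-element set $\{\pm1\}\times\{\frac1{8d},\frac2{8d},\dots,\frac d{8d}\}$. Then (10) holds.*

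**Proof.** Condition on $\mathcal F_s$, and write $r:=r_{s+1}$ and $\eta:=r/(32d)$. We show that $T_{s+1}<T_s+n_0$ has probability at most $3/4$. For this event we may run the method on $\varphi_{s+1}$. The only unknowns are then the $d$ labels of scale $s+1$.

We simulate the $n_0$ steps starting at $T_s$ by tests of the form "does coordinate $i$ have label $(v,o)$?". A test is *paid* if it has not been made before and the label of $i$ has not yet been found.

*Simulating one query.* Let $w$ be the answer to the query for the known function $\varphi_s$. By (7) and Lemma 5.1 (iii), the answer $z$ for $\varphi_{s+1}$ satisfies
$$
\|z-w\|\le8dr_s/\kappa\le\eta .
$$
Give the triple $(i,v,o)$ the score $|w_i-c_i^{s+1}-rv|-ro$. Test the triples in order of decreasing score until the first true one, whose score we call $V$. Then test all remaining triples with score at least $V-3\eta$.

On the open ball of radius $3\eta/2$ around $w$, a coordinate whose true score is below $V-3\eta$ cannot attain the maximum in $E_{s+1}$. The other terms of $E_{s+1}$ are known, because $\|c^{s+2}-c^{s+1}\|^2=dr^2$. So the tests determine $\varphi_{s+1}$ on this ball, and hence determine $z$ and the germ at $z$.

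*The number of tests made.* Given all earlier test results, a label not yet found is uniform on its untested values. So a paid test succeeds with conditional probability at least $1/(2d)$. Reaching the first true triple therefore takes at most $2d$ paid tests in expectation.

For fixed $i$ and $v$, the scores are spaced by $4\eta$, so at most $2d$ further tests follow. The total number $X$ of paid tests in the $n_0$ steps satisfies
$$
\mathbb EX\le4dn_0=d^2/8 .
$$

*The number of tests needed.* After the simulation, continue testing until every label has been found. Let $N_i$ be the total number of paid tests on coordinate $i$. The $l$th of them succeeds with conditional probability $1/(2d-l+1)$, so $N_i$ is uniform on $\{1,\dots,2d\}$. The sum $Y:=\sum_i\min\{N_i,d\}$ therefore satisfies $Y\le d^2$ and $\mathbb EY\ge3d^2/4$.

Suppose that one of the $n_0$ answers lies in $C_{s+1}$. For that query, $V\le r/2+\eta<7r/8$. For each $i$, some sign $v$ has $|w_i-c_i^{s+1}-rv|\ge r$. The $d$ triples with this $i$ and $v$ have scores at least $7r/8$, so all of them were tested. Thus each coordinate has either had its label found or received at least $d$ paid tests. This means that $X\ge Y$.

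Markov's inequality, applied to $X$ and to $d^2-Y$, now gives
$$
\mathbb P(X\ge Y)\le\mathbb P(X\ge d^2/2)+\mathbb P(Y\le d^2/2)\le\tfrac14+\tfrac12 . \qquad\Box
$$

**Proposition 5.1.** *In the setting of Lemma 5.2 or Lemma 5.3, almost surely*
$$
\liminf_{t\to\infty}\|z^t-z^*\|^{1/t}\ge\theta^{15/n_0}.
$$

**Proof.** The indicator of $\{T_{3j+3}\ge T_{3j}+n_0\}$ is $\mathcal F_{3j+3}$-measurable. By (10), its conditional mean given $\mathcal F_{3j}$ is at least $1/4$. The strong law for bounded martingale differences yields $\liminf_jT_{3j}/j\ge n_0/4$ almost surely.

For large $t$ and $j=\lceil5t/n_0\rceil$, we therefore have $T_{3j}>t$. Lemma 5.1 (ii) gives $\|z^t-z^*\|\ge\theta^{3j}/4$. $\Box$

### 5.3 The lower bound for problem (1)

Negative curvature of $\psi$ lets us choose $g$ so that every convex subproblem becomes a $\kappa$-query.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $A$ have full row rank. For every method with convex subproblems, there exists $g\in\mathcal G$ such that $F$ is strongly convex and, with probability one,*
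$$
\liminf_{t\to\infty}e_t^{1/t}\ge2^{-C/\iota}>0 .
$$
*In particular, no such method converges R-superlinearly on all of $\mathcal G$.*

**Proof.** If $\iota<2^{13}$, take $d=n_0=1$. Otherwise take $n_0:=\lfloor\iota/2^{13}\rfloor$ and $d:=32n_0\le\iota/256$. Put $\kappa:=\lambda_d/(2\sigma)$. In both cases $\lambda_d\ge\beta$, and in the second case $\kappa\ge\iota^2/2\ge2^{14}d^2$. Draw $\varphi$ as in Lemma 5.2 or Lemma 5.3, respectively.

*The regularizer.* Put $\alpha:=\varepsilon/(2\sqrt d)$, and write $u=Ax-b=\bar u+(\alpha z,y)$ with $z\in\mathbb R^d$. Let $\Pi$ be the orthogonal projector onto $\ker A$. Define
$$
\chi(u):=\tfrac12(\sigma+2\|H\|)\|y\|^2-\psi(u)+\mathbb I_{\mathcal B}(u),\qquad g(x):=\sigma\alpha^2\varphi(z)+\chi(u)+\|\Pi x\|^2 .
$$
By Assumption 2, $\chi$ is strongly convex with modulus at least $\lambda_d-\beta/4\ge\lambda_d/2$. Hence $g$ is proper, lsc and strongly convex. Since $A$ is surjective,
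$$
\Phi(u)=\sigma\alpha^2\varphi(z)+\tfrac12(\sigma+2\|H\|)\|y\|^2+\mathbb I_{\mathcal B}(u).
$$
This function is $\sigma$-strongly convex, and its minimizer $\bar u+(\alpha z^*,0)$ lies in $\mathbb B(\bar u,\varepsilon)$. Thus $g\in\mathcal G$, and $F(x)=\Phi(u)+\|\Pi x\|^2$ is strongly convex.

*The subproblems.* After step $t$, insert the extra subproblem $h=\mathbb I_{\{\widehat x^t\}}$. The domain of $g$ does not depend on $\varphi$. So an infeasible subproblem reveals nothing, and we replace it by $h=0$. For a feasible $h$, put
$$
\Theta(z):=(\sigma\alpha^2)^{-1}\min\big\{h(x)+\chi(u)+\|\Pi x\|^2\big\},
$$
where the minimum is over all $x$ with the given value of $z$.

The function $\Theta$ is proper, lsc and $\kappa$-strongly convex. The minimizing $x$ is unique and does not depend on $\varphi$. The answer to the subproblem is therefore determined by the answer to the $\kappa$-query $\Theta$.

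*The rate.* If $\widehat x^t\in\operatorname{dom}g$, then $e_t\ge\alpha\|z^{2t}-z^*\|$. Otherwise $e_t\ge\delta-\varepsilon$. Proposition 5.1 gives $\liminf e_t^{1/t}\ge\theta^{30/n_0}$ almost surely. There are three cases.

- If $\iota<1$, then $\theta=\lambda_1/(128\sigma)\ge(1+\sigma/\lambda_1)^{-8}=2^{-8/\iota}$.
- If $1\le\iota<2^{13}$, then $\theta\ge2^{-7}$.
- If $\iota\ge2^{13}$, then $\theta=2^{-6}$ and $n_0\ge\iota/2^{14}$.

In each case, $\theta^{30/n_0}\ge2^{-C/\iota}$ with $C=2^{22}$. By Fubini's theorem, almost every fixed $\varphi$ has the stated property with probability one over the seed. $\Box$

**Remark 5.1.** **(a)** The distribution of $g$ does not depend on the method. The hard problems satisfy the Lipschitz error bound and the KL inequality with exponent $1/2$. Hence neither condition can replace semidefiniteness in a superlinear convergence theorem for general convex $g$.

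**(b)** The function $\varphi$ has infinitely many quadratic pieces. The theorem therefore does not exclude eventual superlinear convergence for a fixed structured regularizer, as in [12, 28]. However, the run on the truncation $\varphi_s$, which has finitely many pieces, is the same until step $T_s$. So the fast phase can be postponed arbitrarily long within that class too.

## 6 Applications

### 6.1 Comparison with IRPNM and Student's $t$-regression

Take $A=I$, $b=0$ and a quadratic $\psi$. Choose a convex quadratic $g$ so that $F$ has a diagonal Hessian with smallest entry $\sigma$ in the first coordinate. An exact step of IRPNM is then a proximal point step with parameter at least $\lambda_1$. It multiplies the error in that coordinate by at least $\lambda_1/(\lambda_1+\sigma)$. For $\lambda_1\ge\sigma$, IRPNM thus needs at least order $\lambda_1/\sigma$ subproblems per digit, compared with $O(\iota)$ in Theorem 4.1.

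For the loss $\psi(u)=\sum_i\log(1+u_i^2/\nu)$ used in [18], the Hessian is diagonal with entries $2(\nu-u_i^2)/(\nu+u_i^2)^2$. Its negative eigenvalues correspond to the residuals with $|u_i|>\sqrt\nu$, and each has modulus at most $2/u_i^2$. So $\iota$ never exceeds the number of these outliers, however small $\sigma$ is.

If the $i$th smallest outlier has modulus at least $\omega i$, then $\lambda_i\le2/(\omega i)^2$. Hence
$$
\iota\le\max\big\{1,\ (2/(\sigma\omega^2))^{1/4}\big\},
$$
however many outliers there are.

### 6.2 Smooth convex minimization with a smoothness matrix

Let $L\succeq3\sigma I$ have eigenvalues $L_1\ge\cdots\ge L_n$. Let $\mathcal F(\sigma,L)$ consist of the functions $\phi:\mathbb R^n\to\mathbb R$ for which $\phi-\frac\sigma2\|\cdot\|^2$ and $\frac12\|\cdot\|_L^2-\phi$ are convex, and whose minimizer lies in a given ball $\mathbb B(\bar u,\varepsilon)$.

**Theorem 6.1.** *Put $\iota_L:=\#\{i:L_i\ge\sigma i^2\}$. Among deterministic or randomized methods that evaluate $\phi$ and $\nabla\phi$, the best worst-case R-linear factor per evaluation on $\mathcal F(\sigma,L)$ is $2^{-\Theta(1/\iota_L)}$, with absolute constants.*

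**Proof.** Take $A=I$ and $b=0$. The losses below are quadratic, so $\delta$ may be chosen large enough for Assumption 2.

For the upper bound, let $\phi\in\mathcal F(\sigma,L)$. The function $\phi^*-\frac12\|\cdot\|_{L^{-1}}^2$ is convex and has a $\sigma^{-1}$-Lipschitz gradient. Its conjugate $\Phi$ is therefore $\sigma$-strongly convex, and
$$
\phi(w)=\min_u\big\{\Phi(u)+\tfrac12\|u-w\|_L^2\big\}. \tag{11}
$$
The minimum is attained at $u=w-L^{-1}\nabla\phi(w)$, so one evaluation gives $u$ and $\Phi(u)$. The functions $\phi$ and $\Phi$ have the same minimizer.

Put $\psi(u):=\frac12\langle u,(\frac54\sigma I-L)u\rangle$ and $g:=\Phi-\psi\in\mathcal G$. Then $W=\sigma I$ and $W-H+\frac\sigma4I=L$. So every subproblem of Algorithm 1 has the form (11), for a known point in place of $w$. Its index satisfies $1\le\iota\le\iota_L$, and Theorem 4.1 gives the upper bound.

For the lower bound, apply Theorem 5.1 with $\psi:=-\frac12\|\cdot\|_L^2$ and $2\sigma$ in place of $\sigma$. The index is at least $\max\{1,\lfloor\iota_L/2\rfloor\}\ge\iota_L/3$. The hard functions $\Phi$ are $2\sigma$-strongly convex. Define $\phi$ by (11). Then $\phi^*=\Phi^*+\frac12\|\cdot\|_{L^{-1}}^2$, which shows that $\phi\in\mathcal F(\sigma,L)$.

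One convex subproblem with $h(u)=-\langle Lw,u\rangle$ yields $\phi(w)$ and $\nabla\phi(w)$. Every first-order method for $\phi$ is therefore a method with convex subproblems, and the lower bound follows. $\Box$

For $L=\kappa\sigma I$, the cost is $\Theta(\min\{n,\sqrt\kappa\})$ evaluations per digit. If all but $k$ eigenvalues of $L$ are at most $\kappa\sigma$, it is $O(k+\sqrt\kappa)$.

## 7 Conclusions

For every loss whose Hessian has a negative eigenvalue, and every surjective $A$, we determined the optimal local rate of methods with convex subproblems on the class $\mathcal G$. The cost is $\Theta(\iota)$ subproblems per digit. Thus the semidefiniteness assumption of Liu, Pan, Wu and Yang cannot be dropped from a superlinear theory valid for all convex regularizers. The linear rate of their method can nevertheless be improved to the optimal order by changing the points at which the subproblems are formed.

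Our upper bound uses variational convexity, knowledge of $\sigma$, and centers of log-concave measures. The optimal rate under an error bound alone, and an inexpensive implementation of Algorithm 1, are left open.
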